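# Calibrating and auditing kernel sum-of-squares bands on their own training data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (SoS) prediction bands are fitted so that they cover every training point, and are then rescaled on a separate calibration set. We ask whether that set has to be kept out of the fit, and show that it does not. First, we use the calibration points as coverage constraints and compute the usual conformal quantile from their in-sample scores, returning the whole line if it is not below one. This band has finite-sample coverage $1-\alpha$ under exchangeability, after a single fit and with no correction term. For i.i.d. data, every moment of its miscoverage is at most that of split conformal prediction. Second, we show that the same points reveal where the band fails. Their weighted miss counts estimate the true weighted miscoverage simultaneously for all kernel SoS weights. The error bound does not depend on the band, the distribution or the dimension, and its logarithmic order cannot be improved even for counts on held-out data. The first result comes from the skew Bollobás inequality. The second extends Rudelson's covariance inequality to regions fitted on the sample.

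## 1 Introduction

When observations are expensive, a prediction band places three demands on the same small dataset. Its shape must be learned, its level must be calibrated, and its user will want to know whether it fails more often in some parts of the input space than in others. The standard way to obtain guarantees is to spend different observations on each task, since a fitted model usually looks too good on its own training data.

Kernel sums of squares (Marteau-Ferey et al., 2020) were applied to prediction bands by Liang (2022). Allain et al. (2025) combined them with split conformal prediction (CP). They learn a centre and a width under a $100\%$ coverage constraint, and then rescale the width on held-out data. They also bound local coverage by a dependence measure, estimated by cross-validation.

The $100\%$ constraint has a consequence that this pipeline does not use: a constraint that holds strictly has no effect on the solution. Only the points that touch the band can be overfitted. This suggests using the calibration points as constraints as well. The difficulty is that the problem is infinite-dimensional. Any number of points may touch the band, and one more observation may change all of them.

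**Outline and contributions.** Section 2 recalls the bands and reviews guarantees that avoid held-out data. Section 3 states our results, which are proved in Appendix A. We establish the following.

- In-sample calibration at the usual conformal rank is valid, with no a priori bound on the number of active constraints. All moments of the miscoverage are bounded by those of split CP (Theorem 1).
- The case in which the procedure returns the whole line has vanishing probability under mild conditions (Proposition 1).
- In-sample misses satisfy a two-sided, dimension-free covariance inequality with the optimal logarithm (Theorem 2).
- As a consequence, local coverage can be bounded from the training scores alone, for all kernel SoS covariate shifts at once (Corollary 1).

## 2 Prediction bands and data reuse

### 2.1 Split calibration of kernel SoS bands

Observations are pairs $Z=(X,Y)\in\mathcal X\times\mathbb R$ with $\mathcal X\subset\mathbb R^d$. Let $\mathcal H^\mu$ and $\mathcal H^f$ be reproducing kernel Hilbert spaces (RKHS) with continuous kernels $k^\mu$ and $k^f$, where $k^f(x,x)>0$. A positive semidefinite operator $\mathcal A$ on an RKHS with feature map $\phi$ defines the non-negative function $f_{\mathcal A}(x)=\langle\phi(x),\mathcal A\phi(x)\rangle$.

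Given a pre-training set $(X_i',Y_i')_{i\le n}$, Allain et al. (2025) minimize

$$
J(\mu,\mathcal A)=\frac an\sum_{i=1}^n(Y_i'-\mu(X_i'))^2+\frac bn\sum_{i=1}^n f_{\mathcal A}(X_i')+\lambda_1\|\mathcal A\|_\star+\lambda_2\|\mathcal A\|_F^2 \tag{1}
$$

over $\mu\in\mathcal H^\mu$ and $\mathcal A\succeq0$ on $\mathcal H^f$. The constraints are $\|\mu\|^2\le s$ and $f_{\mathcal A}(X_i')\ge(Y_i'-\mu(X_i'))^2$ for all $i$. Here $a,b,s,\lambda_1\ge0$ and $\lambda_2>0$, and they take $a=0$ for symmetric noise. We set $J=+\infty$ at infeasible points.

The score of a pair $(\mu,\mathcal A)$ is

$$
S(x,y)=|y-\mu(x)|\big/\sqrt{f_{\mathcal A}(x)},
$$

with $0/0=1$ and $c/0=\infty$ for $c>0$. Thus $S(x,y)<1$ exactly when $(y-\mu(x))^2<f_{\mathcal A}(x)$.

Let $Z_1,\dots,Z_m$ be the calibration points. Fix $\alpha\in(0,1)$ such that $j=\lfloor\alpha(m+1)\rfloor\ge1$. Split CP thresholds the score at its $j$-th largest value on these points. For i.i.d. data and continuous scores, the miscoverage given the data has the $\mathrm{Beta}(j,m+1-j)$ law (Vovk, 2012). The asymmetric extension of Allain et al. (2026) also keeps the split.

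### 2.2 Guarantees without held-out data

**Conformal methods.** Full CP, first developed for support vector machines (Gammerman et al., 1998), refits the model for each candidate response. The jackknife+ refits once per observation and guarantees $1-2\alpha$ (Barber et al., 2021). Cho and Awan (2026) use one differentially private fit, with a more conservative calibration target in finite samples. Liang (2022) bounds the miscoverage of an inflated SoS band under tail assumptions, but splits the data to reach a prescribed level.

**Scenario optimization.** Bands that cover all their training points are known as interval predictor models (Campi et al., 2009). The closest predecessor of Theorem 1 is Carè et al. (2015). For finite-dimensional convex min-max problems, they find the exact law of the risks of in-sample costs ranked beyond the dimension. Related counting arguments appear in Gärtner and Welzl (2001). These results use a deterministic bound on the number of support points, which we do not have.

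For a random number of support points, Hanneke and Kontorovich (2021) and Campi and Garatti (2023) give confidence bounds on the overall risk of stable compression schemes. Calafiore (2026a,b) relates that risk to the size of a reconstruction or boundary set. Remark 1 shows that stability alone does not imply Theorem 1.

**Locating the errors.** Two recent preprints certify scenario decisions against many tests or shift radii at once (arXiv:2612.41884, arXiv:2612.50624). Our shifts instead form an infinite-dimensional family of reweightings, the view of local coverage taken by Gibbs et al. (2025). In stochastic geometry, Last and Molchanov (2022) prove unbiasedness, variance formulas and normal approximations for a fixed weighted sum over the vertices of a hull. We know of no earlier analogue, for fitted regions, of the uniform inequality that Rudelson (1999) proved for independent vectors.

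## 3 In-sample calibration and auditing

### 3.1 Using the calibration points as constraints

Let $\psi:\mathbb R\to[0,\infty]$ be convex, lower semicontinuous and zero on $(-\infty,0]$. For a finite multiset $\xi$ of observations, define

$$
F_\xi(\mu,\mathcal A)=J(\mu,\mathcal A)+\sum_{(x,y)\in\xi}\psi\big((y-\mu(x))^2-f_{\mathcal A}(x)\big). \tag{2}
$$

Taking $\psi=\infty$ on $(0,\infty)$ gives hard coverage constraints. A multiple of the positive part gives a version that tolerates outliers.

The function $F_\xi$ is convex, lower semicontinuous and coercive, and it is finite somewhere because $k^f(x,x)>0$. Its minimizers share the same $\mathcal A$, since $\lambda_2>0$. The *fit* $u(\xi)$ is the minimizer with the smallest $\|\mu\|$. Its *value* is the pair $v(\xi)=(F_\xi(u(\xi)),\|\mu\|)$, and values are ordered lexicographically. We write $S_\xi$ for the score of $u(\xi)$. These maps are measurable by standard selection theorems.

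**Lemma 1.**

1. If $\xi\subset\xi'$, then $v(\xi)\le v(\xi')$, and equality implies $u(\xi)=u(\xi')$.
2. If $S_\xi(z)<1$ or $S_{\xi+z}(z)<1$, then $\xi$ and $\xi+z$ have the same fit and value.

The proof is in Appendix A.1. We consider two choices of $J$.

- **Inductive setting.** $J$ is given by (1). The kernels and hyperparameters may be tuned on the pre-training set in any way.
- **Transductive setting.** There is no pre-training set, $a=0$, and the hyperparameters are fixed. The mean-width term in (1) is averaged over $X_1,\dots,X_m$ and a batch of test inputs. Every labelled point then serves for both fitting and calibration.

**Final prediction bands.** Solve (2) once with $\xi=\{Z_1,\dots,Z_m\}$, and write $\widehat S=S_\xi$. Let $\widehat q$ be the $j$-th largest of the in-sample scores $\widehat S(Z_1),\dots,\widehat S(Z_m)$. Return

$$
\widehat C(x)=\begin{cases}\{y:\widehat S(x,y)\le\widehat q\}&\text{if }\widehat q<1,\\ \mathbb R&\text{if }\widehat q\ge1.\end{cases} \tag{3}
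$$

With hard constraints, the second case occurs exactly when at least $j$ of the $m$ constraints are active.

### 3.2 Marginal and training-conditional coverage

**Theorem 1 (In-sample calibration).** In either setting, suppose that all observations are exchangeable, including the test points $Z_{m+1},\dots,Z_{m+t}$. Then

$$
\mathbb P\big(Y_{m+i}\notin\widehat C(X_{m+i})\text{ for all }i\le t\big)\le\frac{j(j+1)\cdots(j+t-1)}{(m+1)(m+2)\cdots(m+t)}. \tag{4}
$$

In particular, $\mathbb P(Y_{m+1}\in\widehat C(X_{m+1}))\ge1-\alpha$.

Suppose also that the in-sample scores below one of the fit on $Z_1,\dots,Z_{m+1}$ are almost surely distinct. Then the coverage is at most $1-\alpha+\frac1{m+1}+\mathbb P(\widehat q\ge1)$.

The proof is in Appendix A.2. The right side of (4) is the $t$-th moment of $\mathrm{Beta}(j,m+1-j)$. For i.i.d. data in the inductive setting, the left side is $\mathbb E V^t$, where $V$ is the miscoverage given the data. Thus every moment of $V$, and hence $\mathbb Ee^{\theta V}$ for $\theta\ge0$, is at most its value for split CP with continuous scores. That Beta law is sub-Gaussian with variance proxy $1/(4(m+2))$ (Marchal and Arbel, 2017), so for $\varepsilon>0$,

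$$
\mathbb P(V\ge\alpha+\varepsilon)\le e^{-2(m+2)\varepsilon^2}.
$$

**Remark 1.** It is not enough that points with score below one have no effect on the fit. Consider observations in $\mathbb Z/3\mathbb Z$. If the set of observed values is $\{c\}$ or $\{c,c+1\}$, give score $0$ to $c+1$ and score $1$ to the other two elements. Otherwise give score $1$ to everything. Adding or deleting a point of score $0$ changes nothing. Now take a uniformly random ordering of the three elements, with $m=j=2$. Then $\widehat q=0$ and the test point is always missed, whereas (4) would give $2/3$. The ordering of optimal values in Lemma 1 is what excludes such cycles.

The next result, proved in Appendix A.3, shows that validity is not obtained by returning $\mathbb R$.

**Proposition 1.** Consider the inductive setting with hard constraints, bounded kernels and i.i.d. data. Assume that $\mathbb EY^4<\infty$, that the density of $Y$ given $X$ is uniformly bounded, and that some $g_0\in\mathcal H^f$ satisfies $g_0^2\ge1$ on $\mathcal X$. Then, for fixed $J$ and $\alpha$, we have $\mathbb P(\widehat q\ge1)\to0$ as $m\to\infty$.

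For a Matérn kernel on a bounded domain, a multiple of $k^f(x_0,\cdot)$ serves as $g_0$.

### 3.3 Local coverage

We now ask whether the training points missed by the band are located where its future misses will be. We work in the inductive setting, conditionally on the pre-training set, with $Z_1,\dots,Z_m$ i.i.d. from $P$.

**Stable regions.** A jointly measurable rule assigning a set $E(\xi)$ to every finite multiset $\xi$ is *stable* if

$$
E(\xi+z)=E(\xi)\qquad\text{whenever } z\notin E(\xi)\text{ or }z\notin E(\xi+z).
$$

Let $q(\xi)$ be the $j$-th largest in-sample score, with $q(\xi)=0$ if $|\xi|<j$. The rule

$$
E(\xi)=\{z:S_\xi(z)\ge\min(q(\xi),1)\} \tag{5}
$$

is stable. Indeed, a point outside this region changes neither the fit, by Lemma 1, nor the $j$ largest scores. The region contains every point missed by (3).

For a stable rule, write $E=E(\{Z_1,\dots,Z_m\})$ and

$$
\widehat M(h)=\sum_{i=1}^m h(Z_i)\mathbf 1\{Z_i\in E\},\qquad M(h)=m\int_Eh\,dP.
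$$

The first quantity is an in-sample weighted count. The second is the count expected on $m$ fresh points.

**Theorem 2 (In-sample auditing).** There is an absolute constant $C$ with the following property. Take any stable rule, any $\delta\in(0,1)$, and any separable RKHS $\mathcal G$ on $\mathcal X$ with a measurable kernel satisfying $\kappa(x,x)\le1$. With probability at least $1-\delta$, every positive trace-class operator $\mathcal B$ on $\mathcal G$ satisfies

$$
\Big|\sqrt{\widehat M(f_{\mathcal B})}-\sqrt{M(f_{\mathcal B})}\Big|\le C\sqrt{\|\mathcal B\|_\star\log(2m/\delta)}. \tag{6}
$$

The proof is in Appendices A.4 and A.5. Matrix Chernoff bounds do not apply directly, because every indicator in $\widehat M$ depends on the whole sample. Nevertheless, (6) contains no measure of the complexity of $E$.

**Remark 2.** The logarithm is needed even for a deterministic region, which is the case of held-out data. Let $E$ be the whole space, let $X$ be uniform on $\lceil2m/\log m\rceil$ points, and let $\kappa(x,x')=\mathbf 1\{x=x'\}$. The expected number of unobserved points is of order $\sqrt m/\log m$, and their indicators are negatively correlated. Some point is therefore unobserved with probability tending to one. Its indicator is an $f_{\mathcal B}$ with $\|\mathcal B\|_\star=1$, $\widehat M(f_{\mathcal B})=0$ and $M(f_{\mathcal B})\sim\frac12\log m$.

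When $\mathbb Ef_{\mathcal B}(X)>0$, let $P_{\mathcal B}$ be the covariate shift with $dP_{\mathcal B}/dP\propto f_{\mathcal B}(x)$. Define the observable quantities

$$
U_{\mathcal B}^2=\sum_{i:\,\widehat S(Z_i)\ge\widehat q}f_{\mathcal B}(X_i),\qquad W_{\mathcal B}^2=\sum_{i=1}^mf_{\mathcal B}(X_i),\qquad \Delta_{\mathcal B}=C\sqrt{\|\mathcal B\|_\star\log(4m/\delta)}.
$$

**Corollary 1.** With probability at least $1-\delta$, if $\widehat q<1$, then for all such $\mathcal B$ with $W_{\mathcal B}>\Delta_{\mathcal B}$,

$$
P_{\mathcal B}\big(Y\notin\widehat C(X)\big)\le\left(\frac{U_{\mathcal B}+\Delta_{\mathcal B}}{W_{\mathcal B}-\Delta_{\mathcal B}}\right)^2.
$$

If the law of $Y$ given $X$ has no atoms, this probability is also at least $(U_{\mathcal B}-\Delta_{\mathcal B})_+^2/(W_{\mathcal B}+\Delta_{\mathcal B})^2$.

For example, the window $\kappa(x_0,\cdot)^2$ is a weight with nuclear norm at most one. For continuous responses, the miscoverage in such windows is thus determined to small relative error, at all locations $x_0$ at once, wherever the weighted number of missed points is large compared with $\log m$. The kernel $\kappa$ need not be the one used for fitting.

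## 4 Limitations

- The calibration responses enter the fit only through $\psi$. A squared-error term, or hyperparameters tuned on responses, still require pre-training data. Theorem 2 does not cover the transductive setting.
- Proposition 1 is asymptotic. With few points or very short lengthscales, the band may often be the whole line. Substituting any other band in that case costs at most $\mathbb P(\widehat q\ge1)$ in coverage.
- Theorem 2 measures local coverage but does not enforce it, and our proof gives a large constant $C$.
- We report no experiments and do not prove that the additional constraints make the band narrower.

## 5 Conclusion

The coverage constraints of a kernel SoS band allow the same observations to shape it, calibrate it and locate its errors. Calibration keeps the coverage and the moment bounds of split CP, and the audit has the same worst-case accuracy, up to a constant, as one on held-out data. The two theorems use the program only through Lemma 1, so they also apply to other convex bands fitted with one-sided penalties. We leave open whether the moment comparison in Theorem 1 can be strengthened to stochastic domination.

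## A Proofs

### A.1 Proof of Lemma 1

For the first claim, write $u(\xi')=u'=(\mu',\mathcal A')$. Since $\psi\ge0$,

$$
v(\xi)\le(F_\xi(u'),\|\mu'\|)\le v(\xi').
$$

If the two ends are equal, then $u'$ is the unique fit for $\xi$.

For the second claim, suppose first that $S_\xi(z)<1$. The penalty of $z$ vanishes at $u(\xi)$, so $v(\xi+z)\le v(\xi)$, and the first claim applies.

Suppose now that $S_{\xi+z}(z)<1$, and that $u=u(\xi)$ differs from $u'=u(\xi+z)$. The first claim gives $v(\xi)<v(\xi+z)=(F_\xi(u'),\|\mu'\|)$. Put $u_\tau=u'+\tau(u-u')$. For small $\tau>0$, the score of $z$ stays below one, so $F_{\xi+z}(u_\tau)=F_\xi(u_\tau)$. By convexity of $F_\xi$ and of the norm, $(F_\xi(u_\tau),\|\mu_\tau\|)<v(\xi+z)$. This contradicts the optimality of $u'$. Hence $u=u'$, and the values agree because the penalty of $z$ is zero. ∎

### A.2 Proof of Theorem 1

We use the following theorem of Frankl (1982) and Kalai (1984). Alon and Kalai (1985) used it in a similar way to count faces of polytopes.

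> **Skew Bollobás inequality.** Let $(I_k,T_k)_{k\le K}$ be pairs of finite sets with $|I_k|\le r$, $|T_k|\le t$ and $I_k\cap T_k=\emptyset$. If $I_k\cap T_l\ne\emptyset$ whenever $k<l$, then $K\le\binom{r+t}{t}$.

Fix a realization of the data, and identify subsets of $\Omega=\{1,\dots,m+t\}$ with multisets of observations. In both settings, permuting the observations in $\Omega$ leaves $J$ unchanged. Call a $t$-element set $T\subset\Omega$ *missed* if the band (3) built from $\Omega\setminus T$ misses every point of $T$. By exchangeability, the left side of (4) is the expected number of missed sets divided by $\binom{m+t}{t}$. It suffices to show that there are at most $\binom{j-1+t}{t}$ missed sets.

List them as $T_1,\dots,T_K$, so that $v_k=v(\Omega\setminus T_k)$ is non-increasing. Let $u_k$ and $q_k$ be the corresponding fit and threshold. Since $T_k$ is missed, $q_k<1$. Let $I_k$ be the set of points of $\Omega\setminus T_k$ whose score under $u_k$ is strictly above $q_k$. Then $|I_k|\le j-1$ and $I_k\cap T_k=\emptyset$. The other points of $\Omega\setminus T_k$ have scores below one. Deleting them one at a time, Lemma 1 gives

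$$
u(I_k)=u_k,\qquad v(I_k)=v_k.
$$

Suppose that $k<l$ and $I_k\cap T_l=\emptyset$. Then $I_k\subset\Omega\setminus T_l$, so $v_k\le v_l$. The ordering forces equality, and Lemma 1 gives $u_k=u_l$.

All $t$ points of $T_k$ score strictly above $q_k$. Hence $q_k$ is the $(j+t)$-th largest score in $\Omega$ under this common fit. The same holds for $q_l$, so $q_k=q_l$ and

$$
I_k\cup T_k=I_l\cup T_l.
$$

As $T_l$ avoids $I_k$, it is contained in $T_k$. This is impossible for distinct sets of equal size. The skew Bollobás inequality therefore applies with $r=j-1$, which proves (4). For $t=1$, the bound is $j/(m+1)\le\alpha$.

For the upper bound on coverage, take $t=1$ and consider the scores under $u(\Omega)$. Count the indices $i$ such that the band built from $\Omega\setminus\{i\}$ either misses $Z_i$ or equals $\mathbb R$.

Every point with score at least one is counted, since by Lemma 1 its score remains at least one when it is left out. A point among the $j$ highest with score below one is also counted. Leaving it out does not change the fit, and by distinctness its score exceeds the $j$-th largest remaining one. So at least $j$ indices are counted. Exchangeability gives

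$$
\mathbb P\big(Y_{m+1}\notin\widehat C(X_{m+1})\big)+\mathbb P(\widehat q\ge1)\ge\frac j{m+1}\ge\alpha-\frac1{m+1}.\qquad∎
$$

### A.3 Proof of Proposition 1

Since $\mathbb EY^4<\infty$, we can choose $B=B_m\to\infty$ with $B=o(m^{1/4})$ and $m\,\mathbb P(|Y|>B)\to0$. For large $m$, $B$ also bounds the pre-training responses. Let $G$ be the event $\max_{i\le m}|Y_i|\le B$. On $G$, the pair $(0,B^2g_0\otimes g_0)$ is feasible with objective $O(B^4)$. The fitted operator therefore has Frobenius norm at most $cB^2$, for a constant $c$.

Consider the functions

$$
\big((y-\mu(x))^2-f_{\mathcal A}(x)\big)\mathbf 1\{|y|\le B\},\qquad\|\mu\|^2\le s,\quad\|\mathcal A\|_F\le cB^2.
$$

Each is a fixed function plus three terms that are linear in $\mu$, $\mu\otimes\mu$ and $\mathcal A$. In each term, the product of the parameter norm and the feature norm is $O(B^2)$. The class thus has Rademacher complexity $O(B^2/\sqrt m)$.

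Let $\widehat e(x,y)=(y-\widehat\mu(x))^2-f_{\widehat{\mathcal A}}(x)$, which is non-positive on the sample. Symmetrization and contraction give

$$
\mathbb E\big[\mathbf 1_G\,\widehat e(Z_{m+1})_+\mathbf 1\{|Y_{m+1}|\le B\}\big]=O(B^2/\sqrt m)=o(1).
$$

For $\gamma>0$, the set $\{y:0\le\widehat e(x,y)\le\gamma\}$ has length at most $2\sqrt\gamma$. If $D$ bounds the conditional density, Markov's inequality yields

$$
\mathbb P\big(\widehat S(Z_{m+1})\ge1\big)\le(m+1)\mathbb P(|Y|>B)+o(1)/\gamma+2D\sqrt\gamma.
$$

As $\gamma$ is arbitrary, the left side tends to zero.

Let $K_m$ be the number of active calibration constraints. By Lemma 1 and symmetry, $\mathbb EK_{m+1}=(m+1)\mathbb P(\widehat S(Z_{m+1})\ge1)=o(m)$. Finally, $\mathbb P(\widehat q\ge1)=\mathbb P(K_m\ge j)\le\mathbb EK_m/j\to0$. ∎

### A.4 An exponential inequality for stable regions

The change of measure below is familiar for Poisson stopping sets (Zuyev, 1999; see also Last and Molchanov, 2022). The quadratic tilt, and the Gaussian smoothing in Appendix A.5, follow Catoni (2016).

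**Lemma 2.** For every stable rule and every bounded measurable $h$,

$$
\mathbb E\exp\Big((\widehat M-M)(h)-\tfrac12(\widehat M+M)(h^2)\Big)\le e\sqrt m.
$$

*Proof.* Call a sample point *marked* if it lies in the region of the sample. The marked indices form the set $I$ if and only if

$$
Z_i\in E(Z_I)\ \text{ for } i\in I,\qquad Z_i\notin E(Z_I)\ \text{ for } i\notin I.
$$

In that case the region of the sample is $E(Z_I)$. Both directions follow from stability, by deleting or adding the points outside $I$ one at a time.

Let $\mathcal C_k$ be the set of $k$-tuples $\xi$ contained in $E(\xi)$. For $N$ i.i.d. points with law $Q$, a function $H\ge0$ of the marked multiset therefore has expectation

$$
\sum_k\binom Nk\int_{\mathcal C_k}H(\xi)\,\big(1-Q(E(\xi))\big)^{N-k}\,Q^{\otimes k}(d\xi).
$$

If $N$ is Poisson with mean $\tau$, and $\nu=\tau Q$, this becomes

$$
\sum_k\frac1{k!}\int_{\mathcal C_k}H(\xi)\,e^{-\nu(E(\xi))}\,\nu^{\otimes k}(d\xi). \tag{7}
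$$

Put $w=1+h+h^2/2$, which is positive and bounded. For $\nu=mwP$ and $H=1$, expression (7) equals one. The same expression is obtained for $\nu=mP$ and

$$
H(\xi)=\exp\Big(\sum_{z\in\xi}\log w(z)-m\int_{E(\xi)}(w-1)\,dP\Big).
$$

This $H$ thus has expectation one for a sample from $P$ of Poisson size with mean $m$. That size equals $m$ with probability at least $1/(e\sqrt m)$, so

$$
\mathbb E\exp\big(\widehat M(\log w)-M(w-1)\big)\le e\sqrt m.
$$

It remains to use $\log w\ge h-h^2/2$. For $h\ge0$ this follows from $w\ge1+h$, and for $h\le0$ from $w\ge e^h$. ∎

### A.5 Proof of Theorem 2

The idea is to describe the level sets of a function $g$ by short sequences of points, and then to treat $g^2$ on each level set by Gaussian smoothing. All levels share one budget of points, which is why only one logarithm appears. Write $L=\log(2m/\delta)$. The constants $c_1,c_2$ below are absolute.

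**Step 0: reductions.** It suffices to prove

$$
\Big|\sqrt{\widehat M(g^2)}-\sqrt{M(g^2)}\Big|\le C\sqrt L\,\|g\|\qquad\text{for all }g\in\mathcal G. \tag{8}
$$

Indeed, $f_{\mathcal B}=\sum_ig_i^2$ with $\sum_i\|g_i\|^2=\|\mathcal B\|_\star$, so (6) follows by the triangle inequality in $\ell^2$.

We may also restrict $g$ to the span of the first $p$ elements of an orthonormal basis. The corresponding events decrease with $p$, and (8) extends by continuity. So assume that $g(x)=\langle g,\phi(x)\rangle$, where $\phi(x)\in\mathbb R^p$, $\|\phi(x)\|\le1$ and $\|g\|=1$.

The claim is trivial for $m<4$. For $m\ge4$, put

$$
\Lambda=\lceil\tfrac12\log_2m\rceil,\qquad\sigma_l=2^{-l}\quad(1\le l\le\Lambda).
$$

Then $\Lambda\le\sqrt m$ and $1/(4m)<\sigma_\Lambda^2\le1/m$.

**Step 1: a deterministic pool of inputs.** There is a set $\mathcal P\subset\mathcal X$ of at most $N=16m^7$ points such that, for all $l\le\Lambda$ and $\|u\|\le1$,

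$$
\max_{x\in\mathcal P}|u(x)|\le\sigma_l\quad\Longrightarrow\quad P(|u(X)|>2\sigma_l)\le\frac1{\Lambda m^2}. \tag{9}
$$

To see this, draw $N$ independent inputs with empirical law $P_N$. Symmetrization and contraction give

$$
\mathbb E\sup_{\|u\|\le1}(P-P_N)(|u|-\sigma_l)_+\le2/\sqrt N.
$$

These $\Lambda$ suprema are non-negative, so for some realization they are all at most $2\Lambda/\sqrt N$. Take this realization as $\mathcal P$. Markov's inequality bounds the probability in (9) by $2\Lambda/(\sigma_l\sqrt N)\le\Lambda/m^3\le1/(\Lambda m^2)$.

**Step 2: greedy approximation.** Given the sample and $g$, start from $u=0$ and process $l=1,\dots,\Lambda$ in order. While some $x\in\mathcal P\cup\{X_1,\dots,X_m\}$ has $|g(x)-u(x)|>\sigma_l$, make the move

$$
u\leftarrow u+\sigma_l\,\mathrm{sign}(g(x)-u(x))\,\phi(x).
$$

As in the perceptron argument (Novikoff, 1962), each move reduces $\|g-u\|^2$ by at least $\sigma_l^2$. Let $g_l$ be the vector at the end of level $l$, and $r_l$ the total number of moves made by then, with $r_0=0$. We have $\|g-g_l\|\le1$ and $\sum_l(r_l-r_{l-1})\sigma_l^2\le1$. Summing a geometric series gives

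$$
\sum_{l=1}^\Lambda r_l\sigma_l^2\le\frac43. \tag{10}
$$

Let $\mathcal N$ be the set where $|g-g_l|>2\sigma_l$ for some $l$. It contains no sample input, and $P(X\in\mathcal N)\le m^{-2}$ by (9). Define the disjoint sets

$$
R_l=\{x:|g_l(x)|>3\sigma_l,\ \ |g_k(x)|\le3\sigma_k\text{ for all }1\le k<l\}.
$$

On $R_l\setminus\mathcal N$, we have

$$
\sigma_l\le|g|\le10\sigma_l. \tag{11}
$$

Outside $\mathcal N$ and all the $R_l$, we have $g^2\le25\sigma_\Lambda^2\le25/m$. The complement of $\bigcup_lR_l$ thus contributes at most $26$ to each of $\widehat M(g^2)$ and $M(g^2)$.

**Step 3: an event that does not depend on $g$.** A move is described by a level, a sign, and either an element of $\mathcal P$ or a sample index. There are at most $A=2\Lambda(16m^7+m)$ such descriptions.

Fix a level $l$, a sequence of $r$ descriptions with levels at most $l$, a sign $\pm$, and $\varepsilon\in\{1,2^{-1},\dots,2^{-\Lambda-1}\}$. Let $I$ be the set of sample indices in the sequence. Given $Z_I$, the sequence determines $g_1,\dots,g_l$, and hence $R_l$. Put $\theta=\varepsilon/\sigma_l^2$ and, for $\omega\in\mathbb R^p$,

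$$
h_\omega(x)=\big(\langle\omega,\phi(x)\rangle^2-\sigma_l^2\|\phi(x)\|^2\big)\mathbf 1_{R_l}(x).
$$

Let $\widehat M'$ be $\widehat M$ without the indices in $I$, and let $M'=(1-|I|/m)M$. Define

$$
\Psi(\omega)=\pm\theta(\widehat M'-M')(h_\omega)-\tfrac{\theta^2}2(\widehat M'+M')(h_\omega^2).
$$

Conditionally on $Z_I$, the remaining points are i.i.d. and the rule $\xi\mapsto E(\xi+Z_I)$ is stable. Let $\pi_0$ be the centred Gaussian law on $\mathbb R^p$ with covariance $\sigma_l^2\,\mathrm{Id}$. Lemma 2 and Tonelli's theorem give

$$
\mathbb E\int e^{\Psi}\,d\pi_0\le e\sqrt m.
$$

This also holds when $|I|=m$, since then $\Psi=0$.

Apply Markov's inequality with failure probability $\delta(2A)^{-r}/(4\Lambda(\Lambda+2))$. These probabilities sum to at most $\delta$ over all choices. Hence, with probability at least $1-\delta$, all choices satisfy

$$
\log\int e^\Psi\,d\pi_0\le c_1L(1+r). \tag{12}
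$$

We work on this event from now on.

**Step 4: one level.** Take any unit vector $g$, and use the first $r_l$ moves from Step 2 as the sequence in Step 3. Let $\pi_g$ be $\pi_0$ shifted by $g$, so that $\mathrm{KL}(\pi_g\|\pi_0)=1/(2\sigma_l^2)$. With $\tau(x)=\sigma_l\|\phi(x)\|$, the Gaussian moments are

$$
\int h_\omega\,d\pi_g=g^2\mathbf 1_{R_l},\qquad\int h_\omega^2\,d\pi_g=(g^4+4g^2\tau^2+2\tau^4)\mathbf 1_{R_l}.
$$

The second expression is at most $3$ everywhere, and by (11) it is at most $106\sigma_l^2g^2$ outside $\mathcal N$. Since $\theta\le4m$,

$$
\frac\theta2\int h_\omega^2\,d\pi_g\le53\varepsilon g^2\mathbf 1_{R_l}+6m\mathbf 1_{R_l\cap\mathcal N}.
$$

Restoring the indices in $I$ changes $(\widehat M'-M')(g^2\mathbf 1_{R_l})$ by at most $r_l(100\sigma_l^2+m^{-2})\le101r_l\sigma_l^2$, again by (11).

Now combine (12), for both signs, with the Donsker–Varadhan inequality

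$$
\int\Psi\,d\pi_g\le\mathrm{KL}(\pi_g\|\pi_0)+\log\int e^\Psi d\pi_0.
$$

Dividing by $\theta$ gives

$$
\begin{aligned}
|(\widehat M-M)(g^2\mathbf 1_{R_l})|\le{}&53\varepsilon(\widehat M+M)(g^2\mathbf 1_{R_l})+6m^2P(X\in R_l\cap\mathcal N)\\
&+\frac1{2\varepsilon}+\frac{c_1L(1+r_l)\sigma_l^2}\varepsilon+101r_l\sigma_l^2.
\end{aligned}
$$

**Step 5: summing the levels.** Write $\Sigma=(\widehat M+M)(g^2)$, so that $\Sigma\le2m$. Sum over $l$, use (10) and $\Lambda=O(L)$, and add the contribution from outside the sets $R_l$. For every $\varepsilon$ in the grid,

$$
|(\widehat M-M)(g^2)|\le53\varepsilon\Sigma+c_2L/\varepsilon.
$$

If $\Sigma\le L$, then (8) is immediate. Otherwise $\sqrt{L/\Sigma}$ lies in $[2^{-\Lambda-1},1]$, and the grid contains an $\varepsilon$ between $\frac12\sqrt{L/\Sigma}$ and $\sqrt{L/\Sigma}$. The right side is then at most $(53+2c_2)\sqrt{L\Sigma}$. Dividing by $\sqrt{\widehat M(g^2)}+\sqrt{M(g^2)}\ge\sqrt\Sigma$ proves (8). ∎

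### A.6 Proof of Corollary 1

Apply Theorem 2 at level $\delta/2$ to the rule (5), and again to the constant rule equal to the whole space. If $\widehat q<1$, this gives

$$
\Big|\sqrt{M(f_{\mathcal B})}-U_{\mathcal B}\Big|\le\Delta_{\mathcal B},\qquad\Big|\sqrt{m\textstyle\int f_{\mathcal B}\,dP}-W_{\mathcal B}\Big|\le\Delta_{\mathcal B}.
$$

The band misses $\{\widehat S>\widehat q\}$, which is contained in $E=\{\widehat S\ge\widehat q\}$. Its miscoverage under $P_{\mathcal B}$ is therefore at most $M(f_{\mathcal B})/(m\int f_{\mathcal B}\,dP)$. For each $x$, the two sets differ by at most two values of $y$, so equality holds when $Y$ given $X$ has no atoms. Both bounds follow. ∎
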